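# Optimal Learning-Augmented Algorithms for the Parking Permit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much deterministic algorithms for the parking permit problem can gain from untrusted predictions. The problem extends ski rental to $K$ types of expiring permits, and its best competitive ratio without predictions is $K$. For every robustness $R\ge K$, we find the optimal consistency in two standard models. With a predicted solution, it is $R/(R-K+1)$. With a predicted input and $K\ge3$, it is $1+1/R+2/R^2+O(1/R^3)$, and we characterize its exact value. In particular, our algorithm $\mathsf{PLANB}$ keeps the optimal worst-case ratio $K$ while paying only $1+O(1/K)$ times the optimum on a correct forecast.

## 1 Introduction

A commuter walks to work in dry weather and drives when it rains. Driving requires a parking permit. There are $K$ types of permits, each with a price and a duration, and a permit expires whether or not it is used. The *parking permit problem* [1] asks for the cheapest way to cover all rainy days when the weather is revealed one day at a time. It is the basic model of online leasing. An online algorithm is judged by its *competitive ratio*, the largest factor by which its cost can exceed the offline optimum. For deterministic algorithms, the best ratio is $K$ [2].

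Machine-learned predictions offer a way around such worst-case bounds [3, 4]. An algorithm is *$C$-consistent* if its ratio is at most $C$ when the prediction is correct, and *$R$-robust* if its ratio is at most $R$ for every prediction. For ski rental, the optimal trade-off between the two is known [4, 5, 6].

Several papers bring predictions to the parking permit problem. Kharchenko and Kononov [7] treat three permit types. Ameli et al. [8] and Coester et al. [9] obtain error-dependent guarantees for any $K$ from frameworks for covering problems. To our knowledge, the optimal trade-off has remained open for every $K\ge3$. It was not even known whether predictions can help an algorithm that keeps the optimal ratio $K$. In ski rental they cannot.

We resolve both questions for deterministic algorithms, with arbitrary prices and durations and with permits that may start on any day. If the prediction is a *solution*, as in [10], the optimal consistency at robustness $R\ge K$ is

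$$\frac{R}{R-K+1}. \tag{1}$$

If the prediction is the *set of rainy days* and $K\ge3$, the optimal consistency is a quantity $\Gamma_K(R)$, defined in (5), which satisfies

$$1+\frac1{R-1}+\frac{R}{(R-1)^3}=\Gamma_3(R)\le\Gamma_K(R)\le\frac{R-\sqrt{R^2-4R}}2 . \tag{2}$$

The last inequality is for $R\ge4$. No other kind of prediction gives a consistency below $\Gamma_K(R)$.

The two models are far apart. For $K=R=10$, a predicted solution gives consistency $10$, whereas a predicted input gives less than $1.13$. Matching the latter with a predicted solution requires robustness of about $80$.

## 2 Related Work

**The parking permit problem.** Meyerson [1] introduced the problem and proved that its competitive ratio is $\Theta(K)$ for deterministic algorithms and $\Theta(\log K)$ for randomized ones. Coester and Turoczy [2] used the primal-dual method to obtain the exact deterministic ratio. Leasing versions of network design and facility location appear in [11, 12]. The related Bahncard problem was studied by Fleischer [13], whose algorithm pays for an expiring card from the costs in the window before its purchase. Our first algorithm adds predictions to the primal-dual approach and uses the same backward charging.

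**Learning-augmented algorithms.** Purohit et al. [4] make a recommended purchase once past costs reach a fraction of its price. Their deterministic trade-off for ski rental is optimal [5, 6] and coincides with (1) at $K=2$. Bamas et al. [10] incorporate predicted solutions into primal-dual algorithms. Azar et al. [14] study guarantees that charge the predicted and unpredicted parts of a solution at different rates, and Theorem 4.1 has this form.

The right side of (2) is the optimal trade-off for online bidding [5]. Similar trade-offs arise in multi-option ski rental [15, 16], where the demand is one uninterrupted run of days. Our plan in Section 4.2 shares with these works the idea of scheduling purchases backward from the predicted target. In those problems, the only unknown is when the input stops. Here a failed forecast can be followed by any pattern of rain. The main new step is to recover from such a failure with no loss in robustness.

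## 3 Preliminaries

A *menu* consists of prices $0<c_1<\dots<c_K$ and integer durations $1\le D_1<\dots<D_K$. Days are numbered from $1$. The permit $(s,k)$ costs $c_k$ and covers the days in $[s,s+D_k)$. We write $c(S)$ for the total price of a set $S$ of permits.

The input is a finite set $\sigma$ of rainy days. Each morning the algorithm learns whether it rains, and it must cover every rainy day. The offline optimum $\mathsf{OPT}(\sigma)$ is monotone and subadditive in $\sigma$. We put

$$f(t):=\mathsf{OPT}(\sigma\cap[1,t]),\qquad f(0)=0.$$

An online algorithm knows $f(t)$ on day $t$.

A predicted solution $\hat S$ is correct if it is an optimal solution for $\sigma$. A predicted input $\hat\sigma$ is correct if $\hat\sigma=\sigma$, and $\hat f$ denotes the function $f$ of $\hat\sigma$. As in ski rental, competitive ratios have no additive term. The *optimal consistency* at robustness $R$ is the least $C$ such that every menu of $K$ types admits a deterministic algorithm that is $R$-robust and $C$-consistent.

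**Lemma 3.1.** *If $f(t)>0$, there is a permit $(s,k)$ with $s\in\sigma$ and $s\le t$ that covers $\sigma\cap[s,t]$ and satisfies $f(t)=f(s-1)+c_k$.*

*Proof.* In an optimal solution for $\sigma\cap[1,t]$, take a permit covering the last rainy day. Let $k$ be its type and $s$ the first rainy day it covers. The other permits cover all rainy days before $s$, so $f(t)\ge f(s-1)+c_k$. The reverse inequality holds because $(s,k)$ covers $\sigma\cap[s,t]$. ∎

We call $(s,k)$ a *closing permit* of $t$.

## 4 Learning-Augmented Algorithms for the Parking Permit Problem

### 4.1 Initial Attempt: Discounting a Predicted Solution

Let $R\ge K\ge2$ and $\lambda:=1/(R-K+1)$. We may assume that the permits of $\hat S$ are disjoint. Otherwise, process them in order of starting day and delay each until its predecessor expires. This preserves the cost and uncovers no day.

The algorithm $\mathsf{DPD}$ (discounted primal-dual) gives a permit $\pi$ of type $k$ the *discounted price* $\lambda c_k$ if $\pi\in\hat S$, and $c_k$ otherwise. It keeps a variable $y_t$ for each day, initially zero. On an uncovered rainy day $t$, it raises $y_t$ until, for some permit $\pi$ covering $t$, the sum $\sum_{u\in\pi}y_u$ equals the discounted price of $\pi$. It then buys one permit of the same type as $\pi$, starting on day $t$.

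**Theorem 4.1.** *For every solution $S$ covering $\sigma$,*
$$\mathsf{DPD}(\sigma)\le\frac{R}{R-K+1}\,c(S\cap\hat S)+R\,c(S\setminus\hat S).$$
*In particular, $\mathsf{DPD}$ is $R$-robust and $R/(R-K+1)$-consistent.*

*Proof.* Charge a purchase on day $t$, triggered by $\pi$, to the days $u\le t$ of $\pi$. Day $u$ pays $y_u/\lambda$ if $\pi\in\hat S$, and $y_u$ otherwise. These charges sum to the price paid.

If type $k$ is bought on days $t<t'$, then $t'\ge t+D_k$. The permit triggering the second purchase therefore starts after $t$. Hence each day is charged at most once per type. Each day lies in at most one predicted permit, so at most one of its charges has the factor $1/\lambda$. The total cost is thus at most $(K-1+1/\lambda)\sum_u y_u=R\sum_u y_u$.

The variables inside a permit never sum to more than its discounted price, and only rainy days have positive variables. Therefore $\sum_u y_u\le\lambda c(S\cap\hat S)+c(S\setminus\hat S)$. ∎

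At $R=K$, this guarantee gains nothing from the prediction. The next proposition, proved in Appendix A.1, shows that the limitation is inherent.

**Proposition 4.2.** *With a predicted solution, the optimal consistency at robustness $R\ge K\ge2$ is exactly $R/(R-K+1)$.*

The obstacle is a prediction consisting of one expensive permit. A robust algorithm must wait before buying it, and the prediction gives no guidance during the wait. A predicted input does give such guidance.

### 4.2 Second Attempt: Planning on a Predicted Input

From now on, $R\ge K\ge3$. We assign each type a *threshold* $v_k$ and an *overhead* $o_k$. Type $k$ will be bought only after the optimum reaches $v_k$, and $o_k$ will bound the cost of waiting.

Set $c_0=o_0=o_1=v_1=0$. For $k\ge2$, let $j(k)$ be the least $j\in\{1,\dots,k-1\}$ with

$$c_k+o_j\le(R-1)c_{j+1}, \tag{3}$$

and define

$$v_k:=\frac{c_k+o_{j(k)}}{R-1},\qquad o_k:=v_k+o_{j(k)}. \tag{4}$$

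For $k\ge2$, these definitions give $c_k+o_k=Rv_k$, $\;v_k\le o_k$, and $c_k/(R-1)\le v_k\le c_{j(k)+1}\le c_k$. The overheads depend only on $R$ and $c_2,\dots,c_K$. We put

$$\Gamma_K(R):=1+\sup_{0<c_2<\dots<c_K}\ \max_{2\le k\le K}\frac{o_k}{c_k}. \tag{5}$$

Once the map $j(\cdot)$ is fixed, (3) and (4) are linear in the prices. Thus $\Gamma_K(R)$ can be computed from finitely many linear programs.

To bound it, let $\gamma_1=1$ and $\gamma_k=R/(R-\gamma_{k-1})$ for $2\le k\le K$. This sequence increases, and $\gamma_{K-1}\le3/2$. Indeed, $\gamma_2\le3/2$ when $R\ge3$, and $\gamma_3\le3/2$ when $R\ge4$. When $R\ge5$, the map $x\mapsto R/(R-x)$ sends $[1,3/2]$ into itself. It follows that $\gamma_K\le2$.

**Lemma 4.3.** *The following statements hold.*

*(a) Each $j(k)$ exists, and $o_1\le\dots\le o_K$.*

*(b) $o_k\le(\gamma_k-1)c_k$. In particular, $o_k\le c_k/2$ for $k<K$, and $o_K\le c_K$.*

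*(c) $o_k/(k-1)\le\min\{v_k,c_k/2\}$ for $k\ge2$.*

*Proof.* We use induction on $k\ge2$. The index $j=k-1$ satisfies (3), since $c_k+o_{k-1}\le2c_k$. For $k\ge3$, an index $j\le k-2$ satisfying (3) for $k$ also satisfies it for $k-1$. So $j(k-1)\le j(k)$, and (4) gives $o_{k-1}\le o_k$. This proves (a).

Write $j=j(k)$. If $j\ge2$, minimality gives $(R-1)c_j<c_k+o_{j-1}\le(R-1)v_k$. Hence $o_j\le(\gamma_{k-1}-1)v_k$, which also holds for $j=1$. By (4),
$$c_k\ge(R-\gamma_{k-1})v_k\qquad\text{and}\qquad o_k\le\gamma_{k-1}v_k .$$
These imply (b). Finally, $o_2=v_2$, and $o_k\le\frac32v_k$ for $k\ge3$. Together with (b) and $K\ge3$, this gives (c). ∎

We can now verify (2). For $R\ge4$, the sequence $\gamma_k$ stays below the smaller fixed point of $x\mapsto R/(R-x)$, which is the upper bound. Next, $o_2=c_2/(R-1)$. If $c_3\le(R-1)c_2$, then $o_3=c_3/(R-1)$. Otherwise, $o_3=c_3/(R-1)+Rc_2/(R-1)^2$. Letting $c_3$ decrease to $(R-1)c_2$ gives the stated value of $\Gamma_3(R)$, and clearly $\Gamma_K\ge\Gamma_3$.

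We define a set of permits $\Pi_t$, the *plan* for $\hat\sigma\cap[1,t]$, by recursion on $t$. If $\hat f(t)=0$, the plan is empty. Otherwise, fix a closing permit $(s,k)$ of $t$ in $\hat\sigma$. Let $\tau$ be the first day in $[s,t]$ such that

$$\text{(i)}\quad\hat f(\tau)\ge v_k\qquad\text{and}\qquad\text{(ii)}\quad c(\Pi_{\tau-1})+c_k\le R\hat f(\tau),$$

and set $\Pi_t:=\Pi_{\tau-1}\cup\{(\tau,k)\}$. Let $i(t)$ be the largest type in $\Pi_t$, with $i(t)=0$ for an empty plan.

**Lemma 4.4.** *The plan $\Pi_t$ is well defined and covers $\hat\sigma\cap[1,t]$. Moreover,*
$$c_{i(t)}\le\hat f(t)\qquad\text{and}\qquad c(\Pi_t)\le\hat f(t)+o_{i(t)}.$$

*Proof.* We use induction on $t$, and may assume $\hat f(t)>0$. For $u<t$, the hypothesis and Lemma 4.3(b) give $c(\Pi_u)\le2\hat f(u)$. If $\hat f(u)<c_K$, they give $c(\Pi_u)\le\frac32\hat f(u)$.

Since $R\ge3$, every day $u\in[s,t]$ with $\hat f(u)\ge c_k$ satisfies (i) and (ii). This includes $u=t$, so $\tau$ exists. Coverage and the bound $c_{i(t)}\le\hat f(t)$ follow from Lemma 3.1 and the hypothesis. If $\tau=s$, the cost bound follows from $\hat f(t)=\hat f(s-1)+c_k$.

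Suppose $\tau>s$, and put $w=\hat f(\tau-1)$. Day $\tau-1$ was rejected, so $w<c_k$. Since $w\ge c_1$, we have $k\ge2$. For $u<t$, we claim that
$$\hat f(u)<v_k\quad\Longrightarrow\quad c(\Pi_u)\le o_k. \tag{6}$$
Indeed, $c_{i(u)}<v_k\le c_{j(k)+1}$ gives $i(u)\le j(k)$, so $c(\Pi_u)\le v_k+o_{j(k)}$.

**Case I:** $w<v_k$. By (6), $c(\Pi_t)\le o_k+c_k\le\hat f(t)+o_k$.

**Case II:** $w\ge v_k$. Then (ii) failed on day $\tau-1$, so $Rw<\frac32w+c_k$. Since $R\ge3$,
$$c(\Pi_{\tau-1})\le\tfrac32w<\frac{3c_k}{2R-3}\le\frac{2c_k}{R-1}\le2v_k .$$
Let $u\le\tau-1$ be the first day with $\hat f(u)\ge v_k$. By (6), $c(\Pi_{u-1})+c_k\le o_k+c_k=Rv_k$, so $u$ satisfies (i) and (ii). The choice of $\tau$ forces $u<s$. Hence $\hat f(t)=\hat f(s-1)+c_k\ge v_k+c_k$, and
$$c(\Pi_t)\le2v_k+c_k\le\hat f(t)+o_k .$$

In both cases, $o_k\le o_{i(t)}$ completes the induction. ∎

Let $\Pi$ be the plan for the last day of $\hat\sigma$. Lemma 4.4 shows that following $\Pi$ is $\Gamma_K(R)$-consistent. By (ii), it also keeps the ratio at most $R$ as long as the forecast holds. However, starting a $K$-competitive algorithm after the first error only yields the bound $R+K$. The plan may have spent its entire budget, leaving no savings toward longer permits.

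### 4.3 $\mathsf{PLANB}$ Algorithm

$\mathsf{PLANB}$ follows $\Pi$ until the first morning on which the weather differs from $\hat\sigma$. From that morning on, it keeps one account for each type. Account $j$ has a *mark* $b_j$, and its *balance* on day $t$ is $a_j(t):=f(t)-b_j$. On an uncovered rainy day $t$, the algorithm buys the **largest** type $j$ such that

$$a_1(t)+\dots+a_j(t)\ge c_j, \tag{7}$$

and resets $b_1,\dots,b_j$ to $f(t)$. Pooling the accounts allows the savings for shorter permits to cover a shortfall for a longer one.

It remains to set the initial marks. If nothing has been bought, they are all zero. Otherwise, by the recursive definition of $\Pi$, the permits bought so far form a plan $\Pi_z$. Let $(\tau,k)$ be its last permit. Let $m_j$ be the value of $f$ on the last day when a type at least $j$ was bought, or zero if there is no such day. Define

$$P:=f(\tau)=\hat f(\tau),\qquad d:=\min\{\hat f(z)-P,\ c_k/2\},\qquad b_j:=\min\{P,\ m_j+d\}.$$

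Then $b_j=P$ for $j\le k$, and all balances are always nonnegative. The closing permit of $z$ starts no later than $\tau$, so $0\le\hat f(z)-P\le c_k$. Consequently,

$$\hat f(z)\le P+2d. \tag{8}$$

The next two lemmas show that the marks are high enough to pay for the past and low enough to pay for the future.

**Lemma 4.5.** *The initial marks satisfy $c(\Pi_z)\le(R-K)P+\sum_{j=1}^K b_j$.*

*Proof.* If $k=K$ or $d\ge P$, all marks equal $P$, and the claim is condition (ii). So assume $k<K$ and $d<P$. Then every mark is at least $d$.

Write $A=c(\Pi_z)$ and $i=i(\tau-1)$. Applying Lemma 4.4 to $z$ and to $\tau-1$ gives
$$A\le\hat f(z)+o_{\max\{i,k\}},\qquad A\le P+o_i+c_k,\qquad c_i\le P. \tag{9}$$
We show that $A\le\sum_j b_j$.

**Case I:** $\max\{i,k\}=1$. By (8) and (9), $A\le P+2d\le b_1+b_2+b_3$.

**Case II:** $i\ge k$ and $i\ge2$. For $j\le i$, condition (i) and Lemma 4.3(c) give $m_j\ge v_i\ge o_i/(i-1)$. Also, $o_i/(i-1)+d\le c_i/2+c_k/2\le P$. Hence $b_j\ge d+o_i/(i-1)$ for $2\le j\le i$. By (8) and (9),
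$$\sum_j b_j\ge P+(K-1)d+o_i\ge A .$$

**Case III:** $k>i$ and $k\ge2$. Since $k<K$, we have $\sum_j b_j\ge kP+d$. If $d=\hat f(z)-P$, then Lemma 4.3(c) and (i) give
$$A\le P+d+o_k\le P+d+(k-1)v_k\le kP+d .$$
If $d=c_k/2$, then $A\le P+o_i+2d\le2P+d+o_i$. This is at most $kP+d$, because $o_i=0$ when $k=2$, and $o_i\le c_i\le P$ when $k\ge3$. ∎

**Lemma 4.6.** *On every uncovered rainy day $t$ from the first error on, some type satisfies (7).*

*Proof.* Let $(s,j)$ be a closing permit of $t$ in $\sigma$. We show that $j$ satisfies (7). Since $t$ is uncovered, every earlier purchase of a type at least $j$ was made by day $t-D_j<s$.

If $b_j\le f(s-1)$, then $a_j(t)\ge f(t)-f(s-1)=c_j$, and we are done. This applies if $b_j$ has been reset, if the initial marks were zero, or if $s>\tau$.

In the remaining situation, $b_j$ has never been reset and $s\le\tau$. Type $k$ was bought on day $\tau$, so $j>k$. Also $m_j\le f(s-1)$, which gives
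$$a_j(t)\ge c_j-d .$$
It suffices to show $a_{j-1}(t)\ge d$.

**Case I:** $b_{j-1}$ has never been reset. Every day of $\hat\sigma\cap[1,z]$ precedes $\tau+D_k$, and $\tau+D_k\le t$. The permit $(s,j)$ covers $[s,t]$, so it covers $\hat\sigma\cap[s,z]$. The forecast was correct through day $\tau$. Therefore
$$\hat f(z)\le\hat f(s-1)+c_j=f(s-1)+c_j=f(t),$$
and $a_{j-1}(t)\ge f(t)-P\ge d$.

**Case II:** $b_{j-1}$ was last reset on a day $t'<t$. Since $b_j$ was not reset, the type bought on day $t'$ was exactly $j-1$. On that day (7) held for $j-1$ and failed for $j$, so $a_j(t')<c_j-c_{j-1}$. Thus
$$a_{j-1}(t)=f(t)-f(t')=a_j(t)-a_j(t')>c_{j-1}-d\ge c_k-d\ge d .\qquad∎$$

The matching lower bound is proved in Appendix A.2.

**Proposition 4.7.** *For any kind of prediction, the optimal consistency at robustness $R\ge K\ge3$ is at least $\Gamma_K(R)$.*

These results combine into our main theorem.

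**Theorem 4.8.** *For $R\ge K\ge3$ and every menu, $\mathsf{PLANB}$ is $R$-robust and $\Gamma_K(R)$-consistent. Hence the optimal consistency with a predicted input is exactly $\Gamma_K(R)$.*

*Proof.* If $\sigma=\hat\sigma$, Lemma 4.4 bounds the ratio by $\Gamma_K(R)\le2\le R$.

Otherwise, Lemma 4.6 shows that every rainy day is covered. By (7), each purchase after the switch raises the sum of the marks by at least its price. No mark exceeds $\mathsf{OPT}(\sigma)$. So these purchases cost at most $K\cdot\mathsf{OPT}(\sigma)$ minus the sum of the initial marks. If nothing was bought before the switch, we are done. If something was, Lemma 4.5 bounds the total cost by
$$(R-K)P+K\cdot\mathsf{OPT}(\sigma)\le R\cdot\mathsf{OPT}(\sigma).$$
Optimality is Proposition 4.7. ∎

Taking $R=K$ gives consistency $15/8$ for three permit types, and $1+1/K+O(1/K^2)$ in general, with no loss in the worst-case ratio.

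### 4.4 Tolerating Prediction Errors

$\mathsf{PLANB}$ discards the forecast after one error. At the price of a constant factor in robustness, the same plan gives a bound that degrades gradually. We measure the error by $\eta:=\mathsf{OPT}(\sigma\,\triangle\,\hat\sigma)$, the cost of covering all mispredicted days.

**Proposition 4.9.** *For $R\ge K\ge3$, there is a $(2R+K)$-robust deterministic algorithm with cost at most $\Gamma_K(R)\,\mathsf{OPT}(\sigma)+(2K+2)\eta$.*

*Proof.* Let $A(t)$ be the spending of $\Pi$ through day $t$. By (ii), $A(t)\le R\hat f(t)$. Consider an uncovered rainy day $t$. If a permit of $\Pi$ covers $t$ and $A(t)\le2Rf(t)$, buy a permit of that type starting on day $t$. Otherwise, pass the day to a separate copy of $\mathsf{DPD}$ with robustness $K$.

Each permit of $\Pi$ is copied at most once, so the copied permits cost at most $\min\{c(\Pi),\,2R\cdot\mathsf{OPT}(\sigma)\}$. The passed days cost at most $K\cdot\mathsf{OPT}(\sigma)$. This proves robustness.

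The passed days outside $\hat\sigma$ can be covered at cost $\eta$. A passed day $t\in\hat\sigma$ satisfies $2f(t)<\hat f(t)\le f(t)+\eta$, so $f(t)<\eta$. Applying this to the last such day shows that all of them can be covered at cost $\eta$. Thus $\mathsf{DPD}$ pays at most $2K\eta$. Finally, $c(\Pi)\le\Gamma_K(R)(\mathsf{OPT}(\sigma)+\eta)$ and $\Gamma_K(R)\le2$. ∎

## 5 Discussions and Conclusions

We have determined the optimal deterministic consistency–robustness trade-off of the parking permit problem, both for predicted solutions and for predicted inputs. What is predicted makes a large difference. For $0<\varepsilon\le1$, consistency $1+\varepsilon$ requires robustness $\Theta(K/\varepsilon)$ with a predicted solution, but only $\max\{K,\,1/\varepsilon+O(1)\}$ with a predicted input.

Our results do not cover randomized algorithms. We also leave open a closed form for $\Gamma_K(R)$ when $K\ge4$, and whether the error bound of Proposition 4.9 can be achieved at robustness exactly $K$.

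## A Appendix

Both lower bounds use two observations.

First, we may assume that the algorithm is *lazy*: it buys one permit on each uncovered rainy day and nothing otherwise. To make an algorithm lazy, simulate it, and on an uncovered rainy day buy a fresh permit of the same type as one of its valid permits. Each simulated permit is copied at most once, so the cost does not increase.

Second, an $R$-robust algorithm spends at most $Rf(t)$ through day $t$, because the rain may stop on that day.

### A.1 Proof of Proposition 4.2

Theorem 4.1 gives the upper bound. For the lower bound, take a large even integer $M>2R$, and set $c_k=M^{k-1}$ and $D_k=M^{2(k-1)}$. The prediction is the single permit $(1,K)$. Covering $D_K/2$ days with types below $K$ costs at least $Mc_K/2>Rc_K$.

As in [1], let it rain exactly when the algorithm has no valid permit. Since $f(t)\le c_K$ for $t\le D_K$, the algorithm first buys type $K$ on some day $\tau\le D_K/2$. Suppose that before $\tau$ it buys $n_i$ permits of type $i$. Their total cost is $A=\sum_{i<K}n_ic_i\le Rc_K$, and they partition the days before $\tau$.

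Fix $j<K$. Cover the rainy days through $\tau$ with disjoint permits of type $j$, each starting on the first rainy day not yet covered. At most one of these permits contains $\tau$. Each of the others either contains a day on which the algorithm bought a type at least $j$, or has all its $D_j$ days covered by the algorithm's permits of types below $j$. Therefore
$$f(\tau)\le c_j\Big(1+\sum_{j\le i<K}n_i+\sum_{i<j}\frac{n_iD_i}{D_j}\Big)=c_j+\sum_{i<K}n_ic_iM^{-|i-j|}.$$
Summing over $j<K$ gives
$$(K-1)f(\tau)\le\frac{c_K+(M+1)A}{M-1}.$$
Robustness requires $A+c_K\le Rf(\tau)$. With $a=A/c_K\le R$, we obtain $(K-1)(1+a)\le Ra+O(1/M)$, and so
$$1+a\ge\frac{R}{R-K+1}-O(1/M).$$

Now let it rain on all days $\tau+1,\dots,D_K$. There are at least $D_K/2$ of them, so $\{(1,K)\}$ is optimal and the prediction is correct. The ratio on this input is at least $1+a$. Letting $M\to\infty$ completes the proof. ∎

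### A.2 Proof of Proposition 4.7

Fix prices $c_2<\dots<c_K$ and an index $\ell\ge2$. Let $c_1=\varepsilon<c_2/R$, and take an integer $N>Rc_K/\varepsilon$.

Set $B_1=\{1\}$ and $D_1=1$. For $k\ge2$, let $B_k$ consist of $N$ translates of $B_{k-1}$, the first starting on day $1$, with $D_{k-1}$ dry days between consecutive translates. Put $D_k=\max B_k$. We call the copies of $B_j$ in this construction *$j$-blocks*. One permit of type $j$ can cover a $j$-block, and no permit of type at most $j$ meets two $j$-blocks.

Run a lazy $R$-robust algorithm on $\sigma=B_\ell$ with a correct prediction. It spends at most $Rc_\ell$, so it buys fewer than $N$ permits. For $k\le\ell$, let $\tau_k$ be the first day on which it buys a type at least $k$, and let $A_k$ be its spending before that day. For $k\ge2$, covering the first $k$-block with types below $k$ takes at least $N$ permits. So $\tau_k$ exists and $\tau_k\le D_k$.

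We prove by induction that $A_k\ge o_k-O(\varepsilon)$ as $\varepsilon\to0$. For $k=1$, we have $\tau_1=1$ and $A_1=o_1=0$. For $k\ge2$, robustness gives
$$A_k+c_k\le Rf(\tau_k). \tag{10}$$
Since $Rf(1)=R\varepsilon<c_k$, we have $\tau_k>1$. Let $j\in\{1,\dots,k-1\}$ be the largest type bought before $\tau_k$. Then $\tau_k=\tau_{j+1}\le D_{j+1}$, so
$$f(\tau_k)\le c_{j+1}. \tag{11}$$

The permit bought on day $\tau_j$ has type $j$. This permit and all earlier ones cover rainy days only in the first $j$-block. Replace them by $(1,j)$, keep the other permits bought before $\tau_k$, and add $(\tau_k,1)$. The result covers $\sigma\cap[1,\tau_k]$. Writing $\alpha=A_j-\varepsilon$, we get
$$f(\tau_k)\le A_k-\alpha. \tag{12}$$

Combining (10), (11) and (12) yields
$$c_k+\alpha\le(R-1)f(\tau_k)\le(R-1)c_{j+1}.$$
By induction, $\alpha\ge o_j-O(\varepsilon)$. Every index below $j(k)$ violates (3) by a margin independent of $\varepsilon$. Hence $j\ge j(k)$ for small $\varepsilon$, and $\alpha\ge o_{j(k)}-O(\varepsilon)$. It follows that
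$$A_k\ge f(\tau_k)+\alpha\ge\frac{c_k+\alpha}{R-1}+\alpha\ge o_k-O(\varepsilon),$$
which completes the induction.

The algorithm pays at least $A_\ell+c_\ell$, while $\mathsf{OPT}(\sigma)\le c_\ell$. Its consistency is therefore at least $1+o_\ell/c_\ell-O(\varepsilon)$. Letting $\varepsilon\to0$ and taking the supremum over $\ell$ and the prices gives $\Gamma_K(R)$. The argument does not depend on the form of the prediction. ∎
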